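\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\bD}{\mathbf D}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Primal-Dual Algorithm with a Learned Coupling for General
Convex-Concave Saddle Point Problems over the Simplex}
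\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider saddle point problems for $\cL(x,y)=f(x)+\Phi(x,y)-h(y)$, where $x$ is
Euclidean, $y$ lies in a simplex, and the smooth convex-concave coupling $\Phi$ may
be nonlinear in both variables. On a primal domain of radius $R$, the accelerated
primal-dual method of Hamedani and Aybat has error $\tO((L_{xx}R^2+L_{yx}R+L_{yy})/K)$
after $K$ gradient calls. The term $L_{yx}R/K$ persists in later bounds for general
couplings. We give a deterministic algorithm with error
\[
\tO\Big(\frac{L_{xx}R^2+L_{yy}}{K^2}+\frac{R\sqrt{L_{xx}L_{yy}}}{K}
+\frac{L_{yx}R}{K^{3/2}}\Big),
\]
so the cross constant no longer enters the $1/K$ term. When $f$ is $\mu$-strongly
convex, its contribution drops from $L_{yx}^2/(\mu K^2)$ to $L_{yx}^2/(\mu K^3)$,
without the assumption $L_{yy}=0$. We also prove a lower bound for the middle term.
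It shows that, for $L_{yx}\ge\sqrt{L_{xx}L_{yy}}$, our rates are optimal up to
logarithms among deterministic methods that query feasible points.
\end{abstract}

\section{Introduction}\label{sec:intro}
Equip $\R^n$ with the Euclidean norm $\nm\cdot$ and $\R^m$ with the norm
$\nm\cdot_1$. Let $\Delta\subset\R^m$ be the probability simplex, with vertices
$e_1,\dots,e_m$. Our subject is the saddle point (SP) problem
\begin{equation}\label{eq:P}
(P):\qquad\min_{x\in\R^n}\max_{y\in\Delta}\ \cL(x,y)\triangleq f(x)+\Phi(x,y)-h(y).
\end{equation}
The convex functions $f$ and $h$ are known. The convex-concave function $\Phi$ is a
black box, and one \emph{call} returns $\nabla\Phi$ at one point. We count the calls
needed to bring the gap
\[
\cG(\bar x,\bar y)\triangleq\sup\{\cL(\bar x,y)-\cL(x,\bar y):\ x\in\dom f,\ y\in\dom h\}
\]
below $\epsilon$. As usual, $L_{xx}$, $L_{yx}$, $L_{yy}$ are the block Lipschitz
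constants of $\nabla\Phi$, and $R$ is the radius of $\dom f$. The notation $\tO$
hides powers of logarithms.

\medskip\noindent\textbf{Related Work.}
Hamedani and Aybat \cite{HA} extended the method of Chambolle and Pock \cite{CP} to
couplings that are not bilinear. Part I of their main theorem bounds the error of
their algorithm, APD, by $O((L_{xx}R^2+L_{yx}R+L_{yy})/K)$, up to the range of the
dual prox-function. Mirror-Prox \cite{Nem} has the same order. Part II gives
$O(1/K^2)$ when $f$ is strongly convex and $L_{yy}=0$.

The Euclidean theory has since been completed. Ouyang and Xu \cite{OX} showed that
the exponents $1$ and $2$ are optimal there. Faster methods for general couplings
were found in \cite{LJJ,WL,KG}. Podlipnova et al.\ \cite{Pod} recently determined
the optimal complexity in the strongly convex-strongly concave case. With the
moduli $\epsilon/R^2$ and $\epsilon$, their bound becomes
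\begin{equation}\label{eq:euclid}
\sqrt{\frac{L_{xx}R^2+L_{yy}}\epsilon}
+\frac{R\,(L_{yx}\sqrt{L_{xx}L_{yy}})^{1/2}}\epsilon+\frac{L_{yx}R}\epsilon .
\end{equation}

The Euclidean lower bounds do not cover a simplex of polynomial dimension. For
\emph{bilinear} games over a ball and a simplex, Karmarkar, O'Carroll and Sidford
\cite{KOS1,KOS2} reduced the number of calls to $\tO((L_{yx}R/\epsilon)^{2/3})$.
Kornowski and Shamir \cite{KS} showed that this is optimal for deterministic
methods. The algorithms of \cite{KOS1,KOS2} learn the payoff matrix as they run.
A general coupling has no payoff matrix, and its mixed derivative can vary at
every scale.

\medskip\noindent\textbf{Application.}
The dual variable is a vector of weights in the kernel learning and fair regression
problems of \cite{HA}, and in distributionally robust learning. Linearity in the
weights is lost as soon as the scenarios interact. As a model case, let the black
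box compute $\ip{y,Gx}+\psi(x,y)$, where the rows of $G$ have norm at most $B\ge1$,
$\psi$ is any convex-concave function with block constants $1$, and $R=1$. The
bounds above give $B/\epsilon$ calls. Ours gives
$\tO(1/\epsilon+(B/\epsilon)^{2/3})$, so a strong interaction costs nothing extra
up to $B=\epsilon^{-1/2}$.

\medskip\noindent\textbf{Contribution.}
Put $L_*\triangleq\min\{\sqrt{L_{xx}L_{yy}},\,(L_{yx}\sqrt{L_{xx}L_{yy}})^{1/2}\}$ and
\begin{equation}\label{eq:N}
\cN(\epsilon,R)\triangleq1+\sqrt{\frac{L_{xx}R^2+L_{yy}}\epsilon}
+\frac{L_*R}\epsilon+\Big(\frac{L_{yx}R}\epsilon\Big)^{2/3}.
\end{equation}
We solve $(P)$ with $\tO(\cN(\epsilon,R))$ calls, and with
$\tO(\cN(\epsilon,\sqrt{\epsilon/\mu}))$ calls if $f$ is $\mu$-strongly convex. Up to
logarithms, this is never worse than the bounds of \cite{HA} or than
\eqref{eq:euclid}. It is polynomially better whenever the last term of
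\eqref{eq:euclid} dominates by a polynomial factor. We prove a matching lower bound
for $L_{yx}\ge\sqrt{L_{xx}L_{yy}}$. Thus $\sqrt{L_{xx}L_{yy}}$, and not $L_{yx}$, is
the right coefficient of $1/K$ in that range. Both results concern oracle
complexity. An iteration of our algorithm needs more arithmetic and memory than an
iteration of APD.

The upper bound rests on a rigidity property (Lemmas \ref{lem:affine} and
\ref{lem:residual}). Along the iterates, one fixed matrix describes the mixed
differences of $\Phi$, up to an error of order $\sqrt{L_{xx}L_{yy}}\log K$ and terms
that the convergence proof can absorb. The algorithm learns this matrix.

Several tools are borrowed. Learning a coupling in entropic local norms comes from
\cite{KOS1,KOS2}, and updating a Jacobian model by online learning from \cite{JM}.
The step-size test is of Monteiro--Svaiter type \cite{MS}, with damping as in
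\cite{CHJJS}. Averaging one player while differencing the gradients of the other
also appears in \cite{Pod}. The doubling thresholds, which create negative regret,
are inspired by \cite{ALNS}. Lemma \ref{lem:affine} uses Zygmund's dyadic argument
\cite{Zyg}. The lower bound uses the resisting oracle and increasing offsets of
\cite{NY}, random embeddings as in \cite{GN,KS}, coordinatewise Lipschitz extension
as in \cite{JL}, and chaining \cite{LT}.

\medskip\noindent\textbf{Organization of the Paper.}
Section \ref{sec:alg} states the assumption, the algorithm and the two main results.
Section \ref{sec:method} proves them, and Section \ref{sec:end} lists what remains
open. Two technical lemmas are in the appendix. Throughout, $c,c_1$ are positive
absolute constants, and $c$ may change from line to line.

\section{The Primal-Dual Algorithm with Learning (PDL)}\label{sec:alg}
\begin{definition}
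For $v\ge0$ and $y>0$ in $\R^m$, let
$\KL(v,y)\triangleq\sum_i(v_i\ln(v_i/y_i)-v_i+y_i)$ and
$H(v,y)^2\triangleq\sum_i(\sqrt{v_i}-\sqrt{y_i})^2$. For $z=(x,y)$ and $z'=(x',y')$, let
$\bD(z',z)\triangleq\frac12\nm{x'-x}^2+\KL(y',y)$ and
\[
\Prox(z,\lambda;p,q)\triangleq\argmin_{z'}\
\lambda\big[f(x')+\ip{p,x'}+h(y')-\ip{q,y'}\big]+\bD(z',z).
\]
\end{definition}
On $\Delta$ we have $H^2\le\KL$, $\ \nm{v-y}_1\le2H(v,y)$ and
$\frac12\nm{v-y}_1^2\le\KL(v,y)$.

\begin{assumption}\label{as}
The functions $f,h$ are proper, closed and convex. The set $\dom h\subseteq\Delta$ is
closed and contains a positive vector. The function $\Phi$ is continuously
differentiable and convex-concave on $\R^n\times\Delta$. There are known constants
$L_{xx},L_{yx},L_{yy}>0$ such that, for all $y,y'\in\Delta$:

\noindent\textbf{(i)} for all $x,x'\in\R^n$,
\[
\nm{\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y)}\le L_{xx}\nm{x-x'},\quad
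\nm{\nabla_y\Phi(x,y)-\nabla_y\Phi(x,y')}_\infty\le L_{yy}\nm{y-y'}_1;
\]
\textbf{(ii)} for all $x,x'$ in an open set containing $\dom f$,
\[
\nm{\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y)}_\infty\le L_{yx}\nm{x-x'}.
\]
\end{assumption}

Suppose $\dom f$ lies within distance $R$ of a given $x_0\in\dom f$. After shifting
and scaling $x$, we may take $x_0=0$ and $R=1$, with constants
\[
A\triangleq L_{xx}R^2,\qquad B\triangleq L_{yx}R,\qquad C\triangleq L_{yy}.
\]
Fix a horizon $K$, and put
\[
\overline L=\max\{A,C\},\quad \underline L=\min\{A,C\},\quad \omega=\tfrac1{300},\quad
Z=4\sqrt{AC}\log_2(2K),\quad\Lambda=2\ln(2m).
\]
Let $\lambda_j$ be the step-size of iteration $j$, let $T_k=\sum_{j<k}\lambda_j$, and define
\begin{equation}\label{eq:steps}
S_k=\min\Big\{T_k,\frac\omega{2\underline L}\Big\},\quad
a_k=\min\Big\{\frac\omega Z,\ \max\Big\{\frac\omega{\overline L},
\sqrt{\frac{\omega T_k}{\overline L}}\Big\}\Big\},\quad \tau_k=1+\frac{S_k}{a_k}.
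\end{equation}
Only the player with the larger curvature is averaged. In iteration $k$, set
$(\tau^x,\tau^y)=(\tau_k,1)$ if $A\ge C$, and $(\tau^x,\tau^y)=(1,\tau_k)$ otherwise.
Given a stored point $\tilde z_k=(\tilde x_k,\tilde y_k)$ and a stored gradient
$\tilde g_k=(\tilde p_k,\tilde q_k)$, define
\begin{align*}
Q_k(x,y)&=\Big(\tilde x_k+\frac{x-\tilde x_k}{\tau^x},\
\tilde y_k+\frac{y-\tilde y_k}{\tau^y}\Big),\\
\Psi_k(x,y)&=\tau^x\tau^y\,\Phi(Q_k(x,y))-(\tau^y-1)\ip{\tilde p_k,x}-(\tau^x-1)\ip{\tilde q_k,y}.
\end{align*}
One gradient of $\Psi_k$ costs one call. The algorithm also keeps a matrix
$M_k\in\R^{m\times n}$, with rows $M_{k,i}$, and thresholds $w_k\in\R^m$. We write
$\Pi$ for the projection onto the ball of radius $2B$ about $0$.

\begin{algo}[PDL]\label{alg}
Set $M_0=0$, $w_0=\mathbf 1/m$, $y_0=\argmin_{y\in\dom h}\KL(y,w_0)$,
$\tilde z_0=z_0=(0,y_0)$ and $\tilde g_0=0$. For $k=0,\dots,K-1$:
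\begin{enumerate}
\item \emph{Model step.} For $\lambda>0$, let $\hat z(\lambda)$ be the saddle point of
the known function
\[
\lambda\big[f(x)-h(y)+\ip{\nabla\Psi_k(z_k),(x,y)}+\ip{y-y_k,M_k(x-x_k)}\big]
+\tfrac12\nm{x-x_k}^2-\KL(y,y_k).
\]
With $E=\bD(\hat z(\lambda),z_k)$, let $\phi(\lambda)=\lambda\max\{B\sqrt E,AE\}$.
If $\phi(a_k)\le\omega$, take $\lambda_k=a_k$. Otherwise take $\lambda_k<a_k$ with
$\omega/2\le\phi(\lambda_k)\le\omega$. Set $\hat z_k=\hat z(\lambda_k)$.
\item \emph{Correction.} Set $z_k^+=\Prox(z_k,\lambda_k;\nabla\Psi_k(\hat z_k))$,
$\ (d_x,d_y)=\hat z_k-z_k$ and $(d_x',d_y')=\hat z_k-z_k^+$.
\item \emph{Thresholds.} Let $n_i=\max\{y_{k,i},\hat y_{k,i},y^+_{k,i}\}$ and
$I_k=\{i:n_i>w_{k,i}\}$. Set
\[
(w_{k+1,i},\pi_i)=\begin{cases}(2n_i,\ y^+_{k,i}/2),&i\in I_k,\\
(w_{k,i},\ y^+_{k,i}),&i\notin I_k,\end{cases}\qquad
x_{k+1}=x_k^+,\quad y_{k+1}=\argmin_{y\in\dom h}\KL(y,\pi).
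\]
\item \emph{Learning.} With $N_i=\lambda_k(d_{y,i}\,d_x'-d'_{y,i}\,d_x)$, set
$M_{k+1,i}=\Pi\big(M_{k,i}+192B^2N_i/w_{k+1,i}\big)$.
\item \emph{Averaging.} With $t_k=\lambda_k\tau_k/(S_k+\lambda_k)\in(0,1]$, set
\[
\tilde z_{k+1}=(1-t_k)\tilde z_k+t_kQ_k(\hat z_k),\qquad
\tilde g_{k+1}=(1-t_k)\tilde g_k+t_k\nabla\Phi(Q_k(\hat z_k)).
\]
\end{enumerate}
Return $(\bar x_K,\bar y_K)=T_K^{-1}\sum_{k<K}\lambda_k\hat z_k$.
\end{algo}

The function in Step 1 is strongly convex-strongly concave on a bounded domain. Hence
$\phi$ is continuous and tends to $0$ with $\lambda$, and bisection finds $\lambda_k$
without further calls. Each iteration makes two calls, both in $\dom f\times\dom h$.

\begin{theorem}[\textbf{Main Result I}]\label{thm:upper}
Let Assumption \ref{as} hold.

\noindent\textbf{(Part I.)} Suppose $\dom f$ lies within distance $R$ of $x_0\in\dom f$.
For every $K\ge1$, PDL satisfies
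\begin{equation}\label{eq:rate}
\cG(\bar x_K,\bar y_K)\le c\Big[\Lambda^2\,\frac{L_{xx}R^2+L_{yy}}{K^2}
+\Lambda\ln(2K)\,\frac{R\sqrt{L_{xx}L_{yy}}}K+\Lambda^{3/2}\,\frac{L_{yx}R}{K^{3/2}}\Big].
\end{equation}
Moreover, PDL or its variant in Section \ref{sec:weak} reaches $\cG\le\epsilon$ with
$\tO(\cN(\epsilon,R))$ calls.

\noindent\textbf{(Part II.)} Suppose $f$ is $\mu$-strongly convex, with a possibly
unbounded domain. Let $x^*$ be the primal solution, and let $x_0\in\dom f$ and
$R_0\ge\nm{x_0-x^*}$ be given. Restarting the method of Part I gives
$\cG(\bar x,\bar y)\le\epsilon$ and $\frac\mu2\nm{\bar x-x^*}^2\le\epsilon$ with
\begin{equation}\label{eq:sc}
\tO\Big(1+\sqrt{\frac{L_{xx}}\mu}+\sqrt{\frac{L_{yy}}\epsilon}
+\frac{L_*}{\sqrt{\mu\epsilon}}+\Big(\frac{L_{yx}^2}{\mu\epsilon}\Big)^{1/3}\Big)
\end{equation}
calls. The hidden logarithms are those of $m$, of the bound itself and, in Part II,
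of $2+\mu R_0^2/\epsilon$.
\end{theorem}
\begin{proof}See Section \ref{sec:upper}.\end{proof}

\begin{remark}
After $\tO(1+\sqrt{L_{xx}/\mu})$ calls, \eqref{eq:sc} corresponds to the error
$\tO\big((L_{yy}+L_*^2/\mu)/K^2+L_{yx}^2/(\mu K^3)\big)$. The constants are only upper
bounds, so the cases $L_{xx}=0$ and $L_{yy}=0$ follow by taking them small.
\end{remark}

\begin{remark}
The theorem of \cite{HA} allows any pair of norms, and by \cite{OX} no rate like
\eqref{eq:rate} can hold in that generality. Theorem \ref{thm:upper} does apply to a
dual polytope with $m$ vertices in the unit ball of any norm, because passing to
barycentric coordinates does not increase the constants. Unlike \cite{HA}, we assume
convexity-concavity and condition (i) also for $x\notin\dom f$, and we do not claim
convergence of the iterates.
\end{remark}

\begin{theorem}[\textbf{Main Result II}]\label{thm:lower}
Let $K\ge2$, let $R,L_{xx},L_{yy}>0$, and let $L_{yx}\ge\sqrt{L_{xx}L_{yy}}$. Consider any
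deterministic method that makes at most $K$ calls, all in $\dom f\times\dom h$. There
is an instance satisfying Assumption \ref{as} with these constants on which its
output obeys
\begin{equation}\label{eq:lower}
\cG(\bar x,\bar y)\ge\frac c{\ln^2K}\Big[\frac{L_{xx}R^2+L_{yy}}{K^2}
+\frac{R\sqrt{L_{xx}L_{yy}}}K+\frac{L_{yx}R}{K^{3/2}}\Big].
\end{equation}
In this instance $n,m\le K^{O(1)}$, $f$ is the indicator of a ball of radius $R$, and
$h$ is the indicator of a polytope.
\end{theorem}
\begin{proof}See Section \ref{sec:lower}.\end{proof}

The first and last terms of \eqref{eq:lower} come from \cite{GN} and \cite{KS}. The
middle term is proved here. Adding $\epsilon\nm x^2/(2R^2)$ to $f$ changes the gap by
at most $\epsilon/2$. Hence \eqref{eq:sc} is also optimal up to logarithms, for the
same constants and the same class of methods.

\section{Methodology}\label{sec:method}
We first compare $\Phi$ with a fixed matrix. We then prove one potential inequality,
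Theorem \ref{thm:general}, from which the rates follow. We keep the normalization $R=1$.

\subsection{Auxiliary Results}
By Assumption \ref{as}(ii), $\Phi(\cdot,y)-\Phi(\cdot,y')$ is $B\nm{y-y'}_1$-Lipschitz
near $\dom f$. Therefore
\begin{equation}\label{eq:transpose}
\nm{\nabla_x\Phi(x,y)-\nabla_x\Phi(x,y')}\le B\nm{y-y'}_1\qquad(x\in\dom f).
\end{equation}
The function $\Psi_k$ is convex-concave, with cross constant $B$ and diagonal constants
$A_k=A\tau^y/\tau^x$ and $C_k=C\tau^x/\tau^y$. Rule \eqref{eq:steps} and
$Z\ge4\sqrt{AC}$ give $a_k^2\overline L\le\omega(S_k+a_k)$ and
$(S_k+a_k)\underline L\le\omega$. Also $a_k$ is nondecreasing, so $S_k\le ka_k$. Thus
\begin{equation}\label{eq:small}
a_k\max\{A_k,C_k,Z\}\le\omega,\qquad\tau_k\le K.
\end{equation}

The first lemma shows that $\nabla_x\Phi$ is almost affine in $y$ at every scale. The
error does not involve $B$.

\begin{lemma}\label{lem:affine}
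Fix $x\in\R^n$ and let $P=\nabla_x\Phi(x,\cdot)$. For $y,y'\in\Delta$ with
$\ell=\frac12\nm{y-y'}_1>0$,
\[
\Big\|P(y)-P(y')-\sum_i(y_i-y_i')P(e_i)\Big\|\le4\sqrt{AC}\,\ell\,\big(2+\log_2(1/\ell)\big).
\]
\end{lemma}
\begin{proof}
Let $v=\sum_j\alpha_jv_j$ be a convex combination in $\Delta$, and put
$V=\sum_j\alpha_j\nm{v_j-v}_1^2$. Concavity and smoothness in $y$ give
\begin{equation}\label{eq:jensen}
0\le\psi\triangleq\Phi(\cdot,v)-\sum_j\alpha_j\Phi(\cdot,v_j)\le CV/2\quad\text{on }\R^n.
\end{equation}
Since $\psi$ is an $A$-smooth function minus a convex one,
$0\le\psi(x-\nabla\psi(x)/A)\le\psi(x)-\nm{\nabla\psi(x)}^2/(2A)$. Hence
\begin{equation}\label{eq:mix}
\Big\|P(v)-\sum_j\alpha_jP(v_j)\Big\|\le\sqrt{ACV}.
\end{equation}
Put $b=(y-y')_+/\ell$ and $b'=(y'-y)_+/\ell$, which lie in $\Delta$. There is $o\in\Delta$
with $y=(1-\ell)o+\ell b$ and $y'=(1-\ell)o+\ell b'$. For $t\in(0,1]$ let
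\[
F(t)=t^{-1}\big[P((1-t)o+tb)-P((1-t)o+tb')\big].
\]
If $t/2\le s\le t$, then $(1-s)o+sb$ combines $(1-t)o+tb$ and $o$ with weights $s/t$ and
$1-s/t$, and here $V\le t^2$. The same holds for $b'$. Subtracting the two instances
of \eqref{eq:mix} cancels $P(o)$ and gives $\nm{F(s)-F(t)}\le4\sqrt{AC}$.

Next apply \eqref{eq:mix} to the vertex decompositions of $b$ and $b'$, for which
$V\le4$. This gives $\nm{F(1)-\sum_i(b_i-b_i')P(e_i)}\le4\sqrt{AC}$. Now pass from
$t=1$ to $t=\ell$ in $\lceil\log_2(1/\ell)\rceil$ steps, and multiply by $\ell$.
\end{proof}

For the rest of this subsection, fix $z=(x,y)\in\dom f\times\dom h$. Let $X_k$ be the
first component of $Q_k(\hat z_k)$, and define
\begin{align*}
\cR_k&=f(\hat x_k)-f(x)+h(\hat y_k)-h(y)+\ip{\nabla_x\Psi_k(\hat z_k),\hat x_k-x}
-\ip{\nabla_y\Psi_k(\hat z_k),\hat y_k-y},\\
\beta_k&=\begin{cases}\Phi(x,\hat y_k)-\Phi(X_k,\hat y_k)
-\ip{\nabla_x\Phi(X_k,\hat y_k),x-X_k},&A\ge C,\\0,&A<C.\end{cases}
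\end{align*}
The slack $\beta_k\ge0$ will pay for the dependence of the mixed derivative on the
primal point.

\begin{lemma}\label{lem:average}
$\sum_{k<K}\lambda_k(\cR_k-\beta_k)\ge T_K\,[\cL(\bar x_K,y)-\cL(x,\bar y_K)]$.
\end{lemma}
\begin{proof}
Suppose $A\ge C$. The other case follows by exchanging the players and dropping the
nonnegative slack. Let $(p,q)=\nabla\Phi(X_k,\hat y_k)$, and define affine functions
\[
U_k(v)=f(X_k)+\Phi(X_k,\hat y_k)+\ip{q,v-\hat y_k},\qquad
\tilde U_{k+1}=(1-t_k)\tilde U_k+t_kU_k,\quad\tilde U_0=0.
\]
Note that $S_0=0$ and $t_0=1$. For $k\ge1$, induction and convexity-concavity show that
$\tilde U_k$ has slope $\tilde q_k$ and majorizes $f(\tilde x_k)+\Phi(\tilde x_k,\cdot)$.
From $(S_k+a_k)X_k=S_k\tilde x_k+a_k\hat x_k$ and convexity,
\begin{align*}
a_kf(\hat x_k)&\ge(S_k+a_k)f(X_k)-S_kf(\tilde x_k),\\
a_k\ip{p,\hat x_k-x}&=a_k\ip{p,X_k-x}+S_k\ip{p,X_k-\tilde x_k}\\
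&\ge(S_k+a_k)\Phi(X_k,\hat y_k)-S_k\Phi(\tilde x_k,\hat y_k)-a_k\Phi(x,\hat y_k)+a_k\beta_k.
\end{align*}
We also have $\nabla_x\Psi_k(\hat z_k)=p$ and
$a_k\nabla_y\Psi_k(\hat z_k)=(S_k+a_k)q-S_k\tilde q_k$. Therefore
\[
a_k\big[\cR_k-\beta_k+h(y)+\cL(x,\hat y_k)\big]\ge(S_k+a_k)U_k(y)-S_k\tilde U_k(y).
\]
After multiplication by $\lambda_k/a_k$, the right side equals
$(S_k+\lambda_k)\tilde U_{k+1}(y)-S_k\tilde U_k(y)$. These terms sum to
$\sum_kb_k\tilde U_{k+1}(y)$, where $b_k=S_k+\lambda_k-S_{k+1}\ge0$ for $k<K-1$ and
$b_{K-1}=S_{K-1}+\lambda_{K-1}$. We have $\sum_kb_k=T_K$. Since
$(S_k+\lambda_k)\tilde x_{k+1}-S_k\tilde x_k=\lambda_k\hat x_k$, we also have
$\sum_kb_k\tilde x_{k+1}=T_K\bar x_K$. Jensen's inequality in each variable finishes the proof.
\end{proof}

Let $J$ be the matrix with rows $J_i=\nabla_x\Phi(x,e_i)-\nabla_x\Phi(x,y_0)$. By
\eqref{eq:transpose}, $\nm{J_i}\le2B$. This matrix depends on the comparison point
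$x$ and is used only in the analysis.

\begin{lemma}\label{lem:residual}
For $v\in\Delta$, let
$r_k(v)=\nabla_x\Psi_k(\hat z_k)-\nabla_x\Psi_k(\hat x_k,v)-J^\top(\hat y_k-v)$ and
$H=H(v,\hat y_k)$. Then
\[
\nm{r_k(v)}\le4ZH+Z/K+4H\sqrt{A\beta_k}+4BH^2.
\]
\end{lemma}
\begin{proof}
We omit the index $k$ on $\hat y_k$. Let
$g_i=\nabla_x\Phi(X_k,e_i)-\nabla_x\Phi(x,e_i)$ and $G=\sum_i(\hat y_i-v_i)g_i$. Apply
Lemma \ref{lem:affine} at $X_k$ to the dual components of $Q_k(\hat z_k)$ and
$Q_k(\hat x_k,v)$, which differ by $(\hat y-v)/\tau^y$. Use $\tau^y\le K$ and
$\ell\log_2(1/\ell)\le\ell\log_2K+1/K$. Since $\hat y-v$ sums to zero, this gives
\[
\nm{r_k(v)-G}\le Z(\nm{\hat y-v}_1+1/K)\le2ZH+Z/K.
\]
If $A<C$, then $\nm{g_i}\le2A\le2\sqrt{AC}$. So $\nm G\le ZH$, and we are done.

Let $A\ge C$, and put $x'=(x+X_k)/2$. Every convex $A$-smooth function $\psi$ on $\R^n$
satisfies
\[
\psi(x)+\psi(X_k)-2\psi(x')\ge
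\frac{\nm{\nabla\psi(x)-\nabla\psi(x')}^2+\nm{\nabla\psi(X_k)-\nabla\psi(x')}^2}{2A}
\ge\frac{\nm{\nabla\psi(X_k)-\nabla\psi(x)}^2}{4A}.
\]
Average this over $\psi=\Phi(\cdot,e_i)$ with weights $\hat y_i$. By \eqref{eq:jensen}, and
then by the tangent inequality at $X_k$,
\[
\sum_i\hat y_i\nm{g_i}^2\le4A\big[\Phi(x,\hat y)+\Phi(X_k,\hat y)-2\Phi(x',\hat y)+4C\big]
\le4A\beta_k+16AC.
\]
Subtract $\bar g=\sum_i\hat y_ig_i$ from every $g_i$. This leaves $G$ unchanged and does
not increase the last sum. Also $\nm{g_i-\bar g}\le4B$ by \eqref{eq:transpose}. With
$s_i=|\sqrt{v_i}-\sqrt{\hat y_i}|$ we have $|\hat y_i-v_i|\le2\sqrt{\hat y_i}\,s_i+s_i^2$.
By Cauchy--Schwarz,
\[
\nm G\le2H\sqrt{4A\beta_k+16AC}+4BH^2\le4H\sqrt{A\beta_k}+2ZH+4BH^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
Let $E_k=\bD(\hat z_k,z_k)$. For every $(x,y)\in\dom f\times\dom h$, PDL satisfies
\[
T_K\,[\cL(\bar x_K,y)-\cL(x,\bar y_K)]+\frac12\sum_{k<K}E_k\le\Lambda .
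\]
\end{theorem}
\begin{proof}
Fix $k$, and write $\lambda=\lambda_k$, $E=E_k$, $E'=\bD(z_k^+,\hat z_k)$ and $\Sigma=E+E'$.
Step 1 guarantees
\begin{equation}\label{eq:test}
\lambda B\sqrt E\le\omega,\qquad\lambda AE\le\omega,
\end{equation}
and $\hat z_k=\Prox\big(z_k,\lambda;\nabla\Psi_k(z_k)+(M_k^\top d_y,M_kd_x)\big)$.
Lemma \ref{lem:prox} gives
\begin{equation}\label{eq:eg}
\lambda\cR_k\le\bD(z,z_k)-\bD(z,z_k^+)-\Sigma+\lambda\mathcal E-\sum_i\ip{M_{k,i},N_i},
\end{equation}
where
$\mathcal E=\ip{\nabla_x\Psi_k(\hat z_k)-\nabla_x\Psi_k(z_k),d_x'}
-\ip{\nabla_y\Psi_k(\hat z_k)-\nabla_y\Psi_k(z_k),d_y'}$.

\emph{The nonlinear error.} The first inner product in $\mathcal E$ is within
$A_k\nm{d_x}\nm{d_x'}$ of $\ip{J^\top d_y+r_k(y_k),d_x'}$. For the second, consider the
mixed difference
\[
\Psi_k(\hat x_k,\hat y_k)-\Psi_k(\hat x_k,y_k^+)-\Psi_k(x_k,\hat y_k)+\Psi_k(x_k,y_k^+).
\]
Expanding in $y$ at $\hat y_k$ shows that it is within
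$\frac12C_k\nm{d_y'}_1^2+C_k\nm{d_y}_1\nm{d_y'}_1$ of that inner product. Expanding in $x$
at $\hat x_k$ shows that it is within $\frac12A_k\nm{d_x}^2$ of
$\ip{J^\top d_y'+r_k(y_k^+),d_x}$. By \eqref{eq:small},
\[
\lambda\mathcal E\le\sum_i\ip{J_i,N_i}+2\omega\Sigma
+\lambda\nm{r_k(y_k)}\sqrt{2E'}+\lambda\nm{r_k(y_k^+)}\sqrt{2E}.
\]
By Lemma \ref{lem:residual}, the last two terms total at most
\[
\sqrt2\,\lambda\Big[8Z\sqrt{EE'}+\frac ZK(\sqrt E+\sqrt{E'})+8\sqrt{A\beta_kEE'}
+4B(E\sqrt{E'}+E'\sqrt E)\Big].
\]
By \eqref{eq:small}, \eqref{eq:test} and Young's inequality, these four contributions are
at most $6\omega\Sigma$, $\ \omega\Sigma+\omega/K^2$, $\ \lambda\beta_k+32\omega\Sigma$ and
$9\omega\Sigma$, respectively. Hence
\begin{equation}\label{eq:err}
\lambda\mathcal E\le\sum_i\ip{J_i,N_i}+\lambda\beta_k+50\omega\Sigma+\omega/K^2.
\end{equation}

\emph{The learning step.} Let
\[
\mathcal M_k=\frac1{384B^2}\sum_iw_{k,i}\nm{M_{k,i}-J_i}^2,\qquad Y=\sum_{i\in I_k}y^+_{k,i}.
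\]
Put $s_i=|\sqrt{\hat y_{k,i}}-\sqrt{y_{k,i}}|$ and
$s_i'=|\sqrt{\hat y_{k,i}}-(y^+_{k,i})^{1/2}|$, so that $\sum_is_i^2\le E$ and
$\sum_i(s_i')^2\le E'$. We have $n_i\le3(y^+_{k,i}+s_i^2+(s_i')^2)$, so the thresholds grow
by at most $6(Y+\Sigma)$ in total. Since $\nm{M_{k,i}-J_i}\le4B$, this raises
$\mathcal M_k$ by at most $(Y+\Sigma)/4$.

Next, $w_{k+1,i}\ge n_i$ implies $d_{y,i}^2\le4w_{k+1,i}s_i^2$ and
$(d'_{y,i})^2\le4w_{k+1,i}(s_i')^2$. Therefore
$\sum_i\nm{N_i}^2/w_{k+1,i}\le32\lambda^2EE'$. The projection $\Pi$ does not increase the
distance to $J_i$. Expanding the squares and using \eqref{eq:test}, we get
\begin{equation}\label{eq:learn}
\mathcal M_{k+1}\le\mathcal M_k+\frac{Y+\Sigma}4-\sum_i\ip{J_i-M_{k,i},N_i}+3072\,\omega^2\Sigma.
\end{equation}

\emph{Paying for the thresholds.} By the Pythagorean inequality for $\KL$,
\begin{equation}\label{eq:discount}
\KL(y,y_{k+1})\le\KL(y,\pi)=\KL(y,y_k^+)+\ln2\sum_{i\in I_k}y_i-\frac Y2,
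\end{equation}
where $y_i$ is the $i$th entry of the comparison point. Let $V_k=\bD(z,z_k)+\mathcal M_k$,
and add \eqref{eq:eg}--\eqref{eq:discount}. Since
$50\omega+3072\omega^2+\frac14\le\frac12$, we obtain
\[
\lambda_k(\cR_k-\beta_k)+\frac{E_k}2\le V_k-V_{k+1}+\ln2\sum_{i\in I_k}y_i+\frac\omega{K^2}.
\]
Whenever $i\in I_k$, the threshold $w_{k,i}$ is below $1$ and at least doubles. So each
$i$ lies in at most $\log_2(2m)$ of the sets $I_k$. Also
$V_0\le\frac12+\ln m+\frac1{96}$. The right sides therefore sum to at most $\Lambda$,
and Lemma \ref{lem:average} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
\subsubsection{Rate Analysis}\label{sec:rate}
Theorem \ref{thm:general} gives $\cG\le\Lambda/T_K$. With $(x,y)=(\bar x_K,\bar y_K)$, it also
gives $\sum_kE_k\le2\Lambda$. Hence at least $K/2$ iterations have $E_k\le4\Lambda/K$.

Suppose at least $K/4$ of these have $\lambda_k<a_k$. Each of them has
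$\phi(\lambda_k)\ge\omega/2$, so
\[
T_K\ge\frac K4\min\Big\{\frac{\omega\sqrt K}{4B\sqrt\Lambda},\ \frac{\omega K}{8A\Lambda}\Big\}.
\]
Otherwise at least $K/4$ iterations have $\lambda_k=a_k$. Each of them either adds
$\omega/Z$ to $T_k$, or replaces $s=(\overline LT_k/\omega)^{1/2}$ by
$(s^2+\max\{1,s\})^{1/2}\ge s+0.4$. One of the two happens at least $K/8$ times, so
\[
T_K\ge\min\Big\{\frac{\omega K}{8Z},\ \frac{\omega K^2}{400\overline L}\Big\}.
\]
In both cases \eqref{eq:rate} follows. It gives the bound $\tO(\cN(\epsilon,R))$ whenever
$\sqrt{AC}\le\max\{B,\epsilon\}$.

\subsubsection{Weak Coupling}\label{sec:weak}
Now let $\sqrt{AC}>\max\{B,\epsilon\}$. Replace $B$ by $\max\{B,\epsilon\}$, which changes
$\cN$ by at most a constant factor, and put $\kappa=\sqrt{AC}/B>1$. No learning is needed
here. Use \eqref{eq:steps} with $A/\kappa$ and $C/\kappa$ in place of $A$ and $C$, and with
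$Z=4B$. Take $\lambda_k=a_k$, omit Steps 3 and 4, and set $z_{k+1}=z_k^+$. Then
$a_k\max\{A_k,C_k\}\le\omega\kappa$ and $a_kB\le\omega/4$.

To replace Step 1, consider the two minimizers
\begin{align*}
x^\circ&=\argmin_x\ a_k[f(x)+\Psi_k(x,y_k)]+\tfrac12\nm{x-x_k}^2,\\
y^\circ&=\argmin_y\ a_k[h(y)-\Psi_k(x_k,y)]+\KL(y,y_k).
\end{align*}
Each objective is a convex $\kappa$-smooth function plus a known $1$-strongly convex one.
Each domain has a $1$-strongly convex prox-function with range at most $\Lambda$. For
such problems, in any norm, the accelerated composite method reaches objective error
$\delta$ with $O(\sqrt\kappa\ln(\kappa\Lambda/\delta))$ gradients at feasible points
\cite{DG}. So $\tO(\sqrt\kappa)$ calls give feasible $x',y'$ within $1/(\kappa^2K)$ of
$x^\circ,y^\circ$. Set
\[
\hat z_k=\Prox\big(z_k,a_k;\nabla_x\Psi_k(x',y_k),\nabla_y\Psi_k(x_k,y')\big).
\]
The same formula with $x^\circ,y^\circ$ in place of $x',y'$ returns $(x^\circ,y^\circ)$. By
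strong convexity, $\nm{\hat x_k-x^\circ}\le\omega\kappa\nm{x'-x^\circ}$. Hence
$a_kA_k\nm{\hat x_k-x'}\le2\omega/K$, and likewise $a_kC_k\nm{\hat y_k-y'}_1\le2\omega/K$.
With $\Sigma$ as before, the error term in Lemma \ref{lem:prox} is at most
\[
\frac\omega4\big(\nm{d_y}_1\nm{d_x'}+\nm{d_x}\nm{d_y'}_1\big)
+\frac{2\omega}K\big(\nm{d_x'}+\nm{d_y'}_1\big)\le\Sigma+\frac{2\omega}{K^2}.
\]
Thus $\sum_k\lambda_k\cR_k\le\Lambda$. Lemma \ref{lem:average} does not depend on how
$\hat z_k$ is chosen, so $\cG\le\Lambda/T_K$. The second case of Section \ref{sec:rate} gives
\[
\cG\le c\Lambda\Big(\frac BK+\frac{\overline L}{\kappa K^2}\Big).
\]
Since $B\ge\epsilon$, the total number of calls is
$\tO(\sqrt\kappa B/\epsilon+(\overline L/\epsilon)^{1/2})$. As
$\sqrt\kappa B=(B\sqrt{AC})^{1/2}$, Part I is proved.

\subsubsection{The Strongly Convex Case}
We may assume $\mu R_0^2\ge8\epsilon$. Put $R_j=2^{-j}R_0$, $\epsilon_j=\mu R_j^2/8$ and
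$x^0=x_0$. Given $x^j$ with $\nm{x^j-x^*}\le R_j$, restrict $f$ to the ball of radius $2R_j$
about $x^j$. Use Part I to find $(x^{j+1},y^{j+1})$ with restricted gap at most $\epsilon_j$.

Let $P=\max_y\cL(\cdot,y)$, and let $u$ minimize $\cL(\cdot,y^{j+1})$ over the ball. Then
\[
\cL(u,y^{j+1})\le\cL(x^*,y^{j+1})\le P(x^*)\le P(x^{j+1})\le\cL(u,y^{j+1})+\epsilon_j .
\]
By strong convexity, $x^{j+1}$ and $u$ are both within $\sqrt{2\epsilon_j/\mu}=R_j/2$ of
$x^*$. The first fact continues the induction. The second puts $u$ in the interior of
the ball, so the unrestricted gap is also at most $\epsilon_j$.

Stop at the first $j$ with $\epsilon_j\le\epsilon$. Every stage has
$\epsilon_j\ge\epsilon/4$ and costs $\tO(\cN(\epsilon_j,\sqrt{32\epsilon_j/\mu}))$ calls.
There are $O(\ln(\mu R_0^2/\epsilon))$ stages, which proves \eqref{eq:sc}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
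We may assume that $K$ exceeds any given absolute constant. Two known results apply to
every deterministic method with $K$ calls.
\begin{itemize}
\item For $p\in\{1,2\}$, there is a convex function on $\R^{O(K)}$, $1$-smooth in
$\nm\cdot_p$, whose minimum over the unit $\ell_p$ ball the method misses by at least
$c/(K^2\ln K)$ \cite{GN}.
\item There is a matrix of size polynomial in $K$, with rows of Euclidean norm at most
$1$, such that the method's primal error in the bilinear game over the unit ball and
the simplex is at least $c/(K^{3/2}\sqrt{\ln K})$ \cite[Theorem 5.1]{KS}.
\end{itemize}
The $\ell_1$ ball is the image of a simplex under the nonexpansive map
$(y',y'')\mapsto y'-y''$. So these results give the terms $A/K^2$, $C/K^2$ and $B/K^{3/2}$.
It remains to obtain $\sqrt{AC}/K$. We may assume $1/K\le\sqrt{C/A}\le K$, since otherwise
this term is at most $(A+C)/K^2$. Put
\[
N=2K+2,\quad m=N^{50},\quad\ell=\ln^2N,\quad\rho=\frac{\sqrt{NC/A}}\ell,\quad
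\delta=N^{-10},\quad\gamma=\sqrt{40\ln N}.
\]
Then $N^{-3/2}\le\rho\le N^{3/2}$.

We build a problem on the ball $\nm x\le\sqrt N$ in $\R^{2N}$ and the cube
$\nm y_\infty\le1/m$ in $\R^m$, and rescale it at the end. The cube is the image, under the
map above, of the set of probability vectors in $\R^{2m}$ with entries at most $1/m$.
That set is $\dom h$.

The idea is to embed a Euclidean chain by a random sign matrix $W$. The embedding
inflates the constants by powers of $N$. However, on the few gradients that the method
sees, it can be repaired by changing a negligible fraction of the coordinates. A convex
penalty then extends the repaired data to a smooth function.

\subsubsection{The Family of Couplings}
For $u\in\R^N$ let $q(u)=(1-u_1,u_1-u_2,\dots,u_{N-1}-u_N)=e_1+Du$. Here $\nm D\le2$ and
$\nm{D^{-1}}\le N$. Define
\[
\Theta(\xi,u)=\tfrac12\nm{\xi-u}^2+\tfrac12\nm{q(\xi)}^2-\tfrac1{16}\nm{q(u)}^2 .
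\]
This function is jointly convex, because $\nm{Du}^2\le5(\nm{D\xi}^2+\nm{\xi-u}^2)$. It is
$\frac12$-strongly convex in $u$.

An \emph{atom} $s$ is a triple $(u_s,\Gamma_s,\theta_s)\in[0,1]^N\times\R^m\times\R$. We write
$q_s=q(u_s)$, so $\nm{q_s}\le\sqrt N$. For a probability vector $\nu$ on finitely many
atoms, $u_\nu$, $q_\nu$ and $\Gamma_\nu$ denote the means.

Let $\sigma_j=2^jN^{-15}$ for $0\le j<p$, where $\sigma_{p-1}$ is the first of these numbers
to exceed $N$. Thus $p=O(\ln N)$. Let $\varphi_j$ be the density of the centered Gaussian
on $\R^N$ with covariance $\sigma_j^2I$. Define
\[
\mu_j^\nu=\sum_s\nu_s\varphi_j(\cdot-q_s),\qquad
\Omega(\nu)=\frac1p\sum_j\sigma_j^2\KL(\mu_j^\nu,\varphi_j),\qquad
g_\nu(q)=\frac1p\sum_j\sigma_j^2\,\E\ln\frac{\mu_j^\nu}{\varphi_j}(q+\sigma_j\zeta),
\]
where $\zeta$ is standard Gaussian. We use three properties.
\begin{itemize}
\item $\Omega$ is convex. The variational formula for $\KL$ with a linear test function
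gives $\Omega(\nu)\ge\frac12\nm{q_\nu}^2$, with equality for point masses.
\item The derivative of $\Omega$ at $\nu$ in the direction $\nu'-\nu$ is
$\sum_s(\nu_s'-\nu_s)g_\nu(q_s)$. Its gradient in the location $q_s$ is
$\nu_s\nabla g_\nu(q_s)$. Both follow by differentiating under the integral.
\item $g_\nu$ is convex, and $\nabla g_\nu(q)$ lies in the convex hull of
$\{q_s:\nu_s>0\}$. This is because
$\ln(\mu_j^\nu/\varphi_j)(z)=\ln\sum_s\nu_s\exp\big((\ip{q_s,z}-\frac12\nm{q_s}^2)/\sigma_j^2\big)$.
\end{itemize}
Given a finite set of atoms and $U\in\R^{2N\times N}$ with orthonormal columns, define
\begin{equation}\label{eq:hard}
\Phi(x,y)=\min_\nu\Big\{\Theta(U^\top x,u_\nu)+\frac{\Omega(\nu)}{16}
+\sum_s\nu_s\Big[\frac{\nm{q_s}^2}{32}+\frac{\ip{\mathbf 1,u_s}}{N^4}
+\rho\ip{y,\Gamma_s}+\theta_s\Big]\Big\}.
\end{equation}
The expression in braces is jointly convex in $(x,\nu)$ and affine in $y$. So $\Phi$ is
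convex-concave on $\R^{2N}\times\R^m$.

\subsubsection{The Resisting Oracle}
Draw $W\in\{\pm1\}^{N\times m}$ uniformly, with columns $W_i$. Atoms are created one at a
time. Given the location $u_s$ of a new atom, define $\Gamma_{s,i}$ as the number closest to
$\ip{W_i,q_s}$ that satisfies
\begin{equation}\label{eq:lip}
|\Gamma_{s,i}-\Gamma_{s',i}|\le\gamma\nm{q_s-q_{s'}}\quad\text{for all earlier atoms }s'.
\end{equation}
By induction these intervals intersect pairwise, so they have a common point.

At the $t$th query $(x_t,y_t)$, choose column $t$ of $U$ orthogonal to the earlier columns
and to $x_1,\dots,x_t$. Later columns will also be orthogonal to $x_t$. Hence
$\xi_t=U^\top x_t$ is already determined, and it is supported on the first $t-1$
coordinates. Let $\eta_t$ be $\rho Wy_t$ with all coordinates after the $t$th set to zero.

Consider the objective of \eqref{eq:hard} over the existing atoms and one \emph{candidate}
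at a variable location $u\in[0,1]^N$. For the candidate, replace
$\rho\ip{y_t,\Gamma}+\theta$ by $\ip{\eta_t,q(u)}+t\delta$. Minimize jointly over $u$ and the
weights, with a fixed rule for ties. Call the optimal weights $\nu^t$. If the candidate
has positive weight, make it an atom $s$ with creation time $t_s=t$ and
\[
\theta_s=t\delta+\ip{\eta_t,q_s}-\rho\ip{y_t,\Gamma_s}.
\]
This choice leaves the objective at query $t$ unchanged. Answer the query with
\begin{equation}\label{eq:answer}
U\big(\xi_t-u_{\nu^t}+D^\top q(\xi_t)\big),\qquad\rho\,\Gamma_{\nu^t}.
\end{equation}
We abort if a new atom has a nonzero coordinate of $u_s$ after the $t$th, and we show below
that this does not happen. So \eqref{eq:answer} uses only the first $t$ columns of $U$ and
the first $t+1$ rows of $W$.

After the method outputs $\bar x$, choose the remaining columns of $U$ orthogonal to
$\bar x$ and to all $x_t$. Add a last atom with $u_s=\mathbf 1$, $t_s=N$ and $\theta_s=N\delta$.

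\medskip\noindent\emph{Choice of $W$.} With positive probability, for all $q\in\R^N$ and all
queries $t$ that are made,
\begin{equation}\label{eq:good}
\frac1m\sum_i\big(|\ip{W_i,q}|-\gamma\nm q\big)_+\le\frac{3\nm q}{N^{20}},\qquad
\frac{\nm{W^\top q}_1}m\ge\frac{\nm q}2,\qquad
\nm{\rho Wy_t-\eta_t}\le\frac\rho{N^{20}}.
\end{equation}
To see the first two, let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Symmetrization and
contraction \cite{LT} give
\[
\E\sup_{\nm q=1}\Big|\frac1m\sum_i\psi(\ip{W_i,q})-\E\psi(\ip{W_1,q})\Big|\le4\sqrt{N/m}.
\]
For unit $q$ we have $\E(|\ip{W_1,q}|-\gamma)_+\le2N^{-20}$ and $\E|\ip{W_1,q}|\ge1/\sqrt3$.
For the third, $y_t$ depends only on the first $t$ rows of $W$, and $\nm{y_t}^2\le1/m$. Hence
$\E\nm{\rho Wy_t-\eta_t}^2\le\rho^2N/m$. Markov's inequality and a union bound now give
\eqref{eq:good}. Fix such a $W$.

Induction on the clipping rule \eqref{eq:lip} bounds $|\Gamma_{s,i}-\ip{W_i,q_s}|$ by the sum,
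over pairs of atoms $s',s''$ created no later than $s$, of
$(|\ip{W_i,q_{s'}-q_{s''}}|-\gamma\nm{q_{s'}-q_{s''}})_+$. There are at most $N$ atoms. So
\eqref{eq:good} gives, for every atom $s$ and query $t$,
\begin{equation}\label{eq:faithful}
\frac\rho m\nm{\Gamma_s-W^\top q_s}_1\le\frac\delta8,\qquad
|\rho\ip{y_t,\Gamma_s}-\ip{\eta_t,q_s}|\le\frac\delta4,\qquad
|\theta_s-t_s\delta|\le\frac\delta4 .
\end{equation}

\begin{lemma}\label{lem:consistent}
The construction never aborts. Distinct atoms satisfy $\nm{q_s-q_{s'}}\ge N^{-14}$. Each
$\nu^t$ attains the minimum in \eqref{eq:hard} at $(x_t,y_t)$ for the final set of atoms.
\end{lemma}
\begin{proof}
Consider a query $t$ reached without aborting, and write $\nu=\nu^t$. Up to a constant
common to all atoms, the marginal cost of putting weight on a candidate at $u$ is
\[
G(u)=\ip{\nabla_u\Theta(\xi_t,u_\nu),u}+\frac{g_\nu(q(u))}{16}+\frac{\nm{q(u)}^2}{32}
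+\frac{\ip{\mathbf 1,u}}{N^4}+\ip{\eta_t,q(u)}+t\delta .
\]
This function is convex. By \eqref{eq:faithful}, the marginal cost $G_s$ of an atom $s$ obeys
\begin{equation}\label{eq:marginal}
|G_s-G(u_s)-(t_s-t)\delta|\le\delta/2 .
\end{equation}
Optimality of the weights gives a number $G^*$ such that $G_s\ge G^*$ for the atoms present
at query $t$, with equality on the support of $\nu$.

We claim that $G\ge G^*$ on $[0,1]^N$. If the candidate has zero weight, every location is
optimal, and the claim follows from optimality of the weights at each location. Suppose
instead that it has weight $\alpha>0$ and location $u$. The gradient of the objective in
$u$ is $\alpha\nabla G(u)$. So $u$ is stationary for the convex function $G$ on $[0,1]^N$, and
$\min G=G(u)=G^*$.

\emph{No abort.} Suppose an atom is created at $u$. By \eqref{eq:marginal}, every atom $s$ in
the support of $\nu$ satisfies
\[
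\tfrac1{32}\nm{q_s-q(u)}^2\le G(u_s)-G(u)\le N\delta .
\]
The vectors $q_\nu$ and $\nabla g_\nu(q(u))$ lie in the convex hull of these $q_s$. Hence
$v=\frac1{16}\big(q(u)+\nabla g_\nu(q(u))-2q_\nu\big)$ has norm at most $2N^{-9/2}$. We have
\[
\nabla G(u)=u_\nu-\xi_t+N^{-4}\mathbf 1+D^\top(\eta_t+v).
\]
For $j>t$, the $j$th coordinates of $\xi_t$ and $D^\top\eta_t$ vanish, and that of $u_\nu$ is
nonnegative. Thus $\partial_jG(u)\ge N^{-4}-4N^{-9/2}>0$, which forces $u_j=0$.

\emph{Separation.} For an earlier atom $s$, \eqref{eq:marginal} gives $G(u_s)\ge G(u)+\delta/2$.
Since $\nm{\eta_t}\le N^2$, the formula for $\nabla G$ gives $\nm{\nabla G}\le3N^2$ on $[0,1]^N$.
Hence $\nm{q_s-q(u)}\ge\delta/(6N^3)\ge N^{-14}$. The last atom has $q=0$. Every other atom has
$\ip{\mathbf 1,q_s}=1$, so it is at distance at least $N^{-1/2}$ from the last one.

\emph{Consistency.} If $t_s>t$, then $G_s\ge G(u_s)+\delta/2>G^*$. So $\nu^t$, extended by zeros,
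satisfies the optimality conditions of the final convex problem.
\end{proof}

\subsubsection{Smoothness and the Gap}
The Bregman divergence of $\Omega$ between $\nu'$ and $\nu$ is
$\frac1p\sum_j\sigma_j^2\KL(\mu_j^{\nu'},\mu_j^\nu)$. Apply Lemma \ref{lem:chain} to each
coordinate of $\Gamma$, which is $\gamma$-Lipschitz by \eqref{eq:lip}. It shows that this
divergence is at least $c\nm{\Gamma_{\nu'}-\Gamma_\nu}_\infty^2/\ell^2$.

Let $\nu$ and $\nu'$ be minimizers in \eqref{eq:hard} at $(x,y)$ and $(x',y')$. Put
$a=\nm{u_\nu-u_{\nu'}}$ and $b=\nm{\Gamma_\nu-\Gamma_{\nu'}}_\infty$. Adding the two optimality
inequalities gives
\[
\tfrac12a^2+cb^2/\ell^2\le a\nm{x-x'}+\rho b\nm{y-y'}_1 .
\]
Hence $a+b/\ell\le c(\nm{x-x'}+\rho\ell\nm{y-y'}_1)$. In particular, $(u_\nu,\Gamma_\nu)$ is
determined by $(x,y)$. By Danskin's theorem and Lemma \ref{lem:consistent}, $\Phi$ is
differentiable and \eqref{eq:answer} is its exact gradient at every query. Its block
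constants are at most
\begin{equation}\label{eq:constants}
c_1,\qquad c_1\rho\ell,\qquad c_1\rho^2\ell^2
\end{equation}
on the whole space, for the $xx$, $yx$ and $yy$ blocks respectively.

Let $P(x)=\max_{\nm y_\infty\le1/m}\Phi(x,y)$. At the feasible point $U\mathbf 1$, the point mass
on the last atom gives $P(U\mathbf 1)\le2N^{-3}$. For the output $\bar x$, exchange the
maximum and the minimum. Then use $\theta_s\ge0$, $\ \Omega(\nu)\ge\frac12\nm{q_\nu}^2$,
Jensen's inequality, \eqref{eq:good} and \eqref{eq:faithful} to get
\[
P(\bar x)\ge\min_{u\in[0,1]^N}\Big\{\tfrac12\nm{U^\top\bar x-u}^2+\tfrac\rho2\nm{q(u)}\Big\}-\delta .
\]
If some $u_j\le\frac12$, then $\nm{q(u)}\ge1/(2\sqrt N)$. Otherwise the first term is at least
$N/16$, because at least $N/2$ coordinates of $U^\top\bar x$ vanish. Since
$N^{-2}\le\rho/\sqrt N\le N$, we conclude that
\[
\cG(\bar x,\bar y)\ge P(\bar x)-P(U\mathbf 1)\ge\frac\rho{32\sqrt N}.
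\]
Finally, replace $\Phi$ by $\frac A{c_1N}\Phi(\sqrt Nx/R,y)$. By \eqref{eq:constants} and the
choice of $\rho$, its constants are at most $L_{xx}$, $\ \sqrt{L_{xx}L_{yy}}\le L_{yx}$ and
$L_{yy}$. Its gap is at least $\sqrt{AC}/(32c_1N\ell)$, which is the middle term of
\eqref{eq:lower}.\qed

\section{Concluding remarks and future work}\label{sec:end}
Over the simplex, a general convex-concave coupling costs no more than the bilinear
complexity $(L_{yx}R/\epsilon)^{2/3}$ plus the product
$(1+\sqrt{L_{xx}R^2/\epsilon})(1+\sqrt{L_{yy}/\epsilon})$ of the two one-player complexities,
up to logarithms. For $L_{yx}\ge\sqrt{L_{xx}L_{yy}}$ both costs are necessary.

Three questions remain. We have not shown that the term $L_*R/\epsilon$ is necessary when
$L_{yx}<\sqrt{L_{xx}L_{yy}}$. Our lower bound does not cover randomized methods or queries
outside $\dom h$. Lastly, PDL needs the Lipschitz constants and solves its model problems
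exactly, and a backtracking version with cheap inexact model steps would be useful.

\section{Appendix}
The first lemma is the usual extragradient inequality \cite{Nem}, with composite terms.

\begin{lemma}\label{lem:prox}
Let the dual component of $z^\circ$ be positive. Let $\hat z=\Prox(z^\circ,\lambda;p,q)$ and
$z^+=\Prox(z^\circ,\lambda;p',q')$. For every $z=(x,y)\in\dom f\times\dom h$,
\begin{multline*}
\lambda\big[f(\hat x)-f(x)+h(\hat y)-h(y)+\ip{p',\hat x-x}-\ip{q',\hat y-y}\big]\\
\le\bD(z,z^\circ)-\bD(z,z^+)-\bD(\hat z,z^\circ)-\bD(z^+,\hat z)
+\lambda\big[\ip{p'-p,\hat x-x^+}-\ip{q'-q,\hat y-y^+}\big].
\end{multline*}
\end{lemma}
\begin{proof}
The set $\dom h$ contains a positive vector, and $t\ln t$ has slope $-\infty$ at $0$. So all
entropic proximal points and projections are positive. If $z'$ minimizes
$F+\bD(\cdot,z^\circ)$ for one of the convex functions $F$ in the definition of $\Prox$,
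first-order optimality gives
\[
F(z')-F(z'')\le\bD(z'',z^\circ)-\bD(z'',z')-\bD(z',z^\circ)\quad\text{for all feasible }z''.
\]
Use this with $(z',z'')=(z^+,z)$ and with $(z',z'')=(\hat z,z^+)$, and add.
\end{proof}

\begin{lemma}\label{lem:chain}
Use the notation of Section \ref{sec:lower}, with $N$ large. Let $S\subset\R^N$ consist of at
most $N$ points of norm at most $\sqrt N$, at mutual distances at least $N^{-14}$. For
probability vectors $\nu,\nu'$ on $S$ and every $1$-Lipschitz $g:S\to\R$,
\[
\Big(\int g\,d(\nu'-\nu)\Big)^2\le c\ln^3N\cdot\frac1p\sum_j\sigma_j^2\KL(\mu_j^{\nu'},\mu_j^\nu).
\]
\end{lemma}
\begin{proof}
Let $\pi(z)$ be a nearest point of $S$ to $z$, and let $q\in S$. If
$\pi(q+\sigma\zeta)=q'\ne q$, then $\nm{q'-q}\le2\sigma\ip{\zeta,q'-q}/\nm{q'-q}$. The maximum
of $N$ squared standard Gaussians has mean $O(\ln N)$, so
\begin{equation}\label{eq:decode}
\E\nm{\pi(q+\sigma\zeta)-q}^2\le c\sigma^2\ln N .
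\end{equation}
Normalize $g$ to vanish at some point of $S$. Put $\hat g=g\circ\pi$ and
$g_j(q)=\E\hat g(q+\sigma_j\zeta)$. Define $\psi_{p-1}=\hat g$ and, for $j<p-1$,
\[
\psi_j(z)=\hat g(z)-\E\hat g(z+\sqrt3\sigma_j\zeta).
\]
Since $\sigma_{j+1}=2\sigma_j$, telescoping gives $g_0(q)=\sum_j\E\psi_j(q+\sigma_j\zeta)$.
For $q\in S$ we have $\E\psi_j(q+\sigma_j\zeta)^2\le c\sigma_j^2\ln N$. For $j<p-1$ this follows
from \eqref{eq:decode} and Jensen's inequality, and for $j=p-1$ from $|\hat g|\le2\sqrt N$.

Write $\KL_j=\KL(\mu_j^{\nu'},\mu_j^\nu)$. Cauchy--Schwarz and the bound of the squared Hellinger
distance by $\KL$ give
\[
\Big|\int\psi_j\,(\mu_j^{\nu'}-\mu_j^\nu)\Big|
\le\Big(2\int\psi_j^2\,(\mu_j^{\nu'}+\mu_j^\nu)\Big)^{1/2}\sqrt{\KL_j}
\le c\sigma_j\sqrt{\ln N\cdot\KL_j}.
\]
By \eqref{eq:decode}, $|g-g_0|\le c\sigma_0\sqrt{\ln N}\le N^{-14}/4$ on $S$. So $g-g_0$ is
$\frac12$-Lipschitz on $S$. Let $\mathcal W$ be the supremum of $|\int g\,d(\nu'-\nu)|$ over all
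$1$-Lipschitz $g$. Splitting $g=g_0+(g-g_0)$ gives
\[
\mathcal W\le c\sqrt{\ln N}\sum_j\sigma_j\sqrt{\KL_j}+\mathcal W/2 .
\]
Rearrange, square, and apply Cauchy--Schwarz with $p=O(\ln N)$.
\end{proof}

\end{document}
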